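# The Optimal Trade-off Between Speed, Noise Amplification and Memory in Multi-Step Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates gradient methods, but it also amplifies errors in the stored iterates. For two-step methods on problems with condition number $\kappa$, the product of the settling time and the noise amplification is $\Omega(\kappa^2)$. It has been open whether further momentum terms can overcome this barrier. We answer the question for every number of steps $N$. First, the smallest worst-case amplification of a linearly convergent $N$-step method is exactly $\cosh^{2N}(\ln\kappa/(2N))$, on quadratics and on all smooth strongly convex functions. Second, if the settling time may not exceed $T_s\ge 12\sqrt\kappa$, the same formula holds up to absolute constants with $\kappa$ replaced by $\max\{\kappa,\kappa^2/T_s\}$. Thus $\Theta(\log^2\kappa)$ steps are necessary and sufficient for an accelerated method to have constant amplification, whereas two-step accelerated methods incur $\Omega(\kappa^{3/2})$. Finally, for noise in the gradients, we determine the exact Pareto frontier on quadratics for every $N\ge2$.

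## 1 Introduction

First-order methods are often run with inexact iterates. Parameters may be rounded stochastically before they are stored, or perturbed during transmission. A method with constant coefficients then fluctuates around the minimizer. The ratio of its long-run mean squared error to the variance of one perturbation is called its *noise amplification*.

Acceleration makes this ratio worse. Gradient descent has amplification $\Theta(\kappa)$, while the methods of Polyak (1964) and Nesterov (2004) have amplification $\Theta(\kappa^{3/2})$ on quadratics (Mohammadi et al., 2021). Mohammadi et al. (2022) showed that tuning cannot remove the conflict. Every two-step method with rate $\rho$ and settling time $T_s=1/(1-\rho)$ has amplification $\Omega(\kappa^2/T_s)$. They call this an uncertainty principle of strongly convex optimization.

Their proof uses the stability triangle of quadratic polynomials, which is specific to two steps. Samuelson et al. (2023a,b) asked whether additional momentum terms help. They examined higher-order gradient flows and three-step methods tuned for the optimal rate, and found no advantage. To our knowledge, the trade-off for a general number of steps has remained unknown.

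We determine this trade-off in terms of the function
$$F_N(K)=\cosh^{2N}\Big(\frac{\ln K}{2N}\Big)=\frac{K}{4^N}\big(1+K^{-1/N}\big)^{2N},\qquad K\ge1. \tag{1}$$
Our results are the following.

- **The exact noise floor.** The minimum amplification of a linearly convergent $N$-step method is $F_N(\kappa)$. One explicit method attains it on all smooth strongly convex functions (Theorem 3.1).
- **The trade-off with speed.** With settling time at most $T_s$, where $T_s\ge12\sqrt\kappa$, the optimum is $\Theta(F_N(\max\{\kappa,\kappa^2/T_s\}))$. The constants do not depend on $N$, $\kappa$ or $T_s$ (Theorem 4.1). The uncertainty principle therefore holds for each fixed $N$, but its constant decays like $4^{-N}$.
- **The exact frontier for gradient noise.** On quadratics we find the optimal variance for every $N\ge2$ and every attainable rate (Theorem 4.4). At the query points, no number of steps improves on two steps by more than a factor tending to $32/27$ as $\kappa\to\infty$ (Theorem 4.5).

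**Table 1.** Worst-case amplification of iterate noise. $\mathcal Q$ denotes quadratics and $\mathcal F$ denotes smooth strongly convex functions.

| Method | Steps | Class | Settling time | Amplification |
|---|---|---|---|---|
| Gradient descent (Mohammadi et al., 2021) | 1 | $\mathcal Q,\mathcal F$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Nesterov's method (Mohammadi et al., 2021) | 2 | $\mathcal Q,\mathcal F$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa^{3/2})$ |
| Best two-step method (Mohammadi et al., 2022) | 2 | $\mathcal Q$ | $T_s\in[\sqrt\kappa,\kappa]$ | $\Theta(\kappa^2/T_s)$ |
| Lattice Momentum (this work, optimal) | $N$ | $\mathcal Q,\mathcal F$ | unconstrained | exactly $F_N(\kappa)$ |
| Filtered Momentum (this work, optimal order) | $N\ge2$ | $\mathcal Q,\mathcal F$ | $T_s\in[12\sqrt\kappa,\kappa]$ | $\Theta(F_N(\kappa^2/T_s))$ |

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$. Fix $0<m<L$, and put $\kappa=L/m$ and $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

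**Assumption 2.1 (Objective).** The function $f$ belongs to the class $\mathcal F$ of $m$-strongly convex functions with $L$-Lipschitz gradient. The quadratic members of $\mathcal F$ form the class $\mathcal Q$. The dimension is arbitrary.

**Assumption 2.2 (Noise).** The vectors $w_1,w_2,\dots$ are independent, with mean zero and covariance $\sigma^2I$ for some $\sigma>0$.

We write $q$ both for a complex variable and for the backward shift $qx_t=x_{t-1}$.

**Definition 2.3 ($N$-step method).** An $N$-step method is a triple $(A,B,\alpha)$. Here $\alpha\in\mathbb R$, and $A,B$ are real polynomials with $\deg A\le N$, $\deg B\le N-1$, $A(0)=1$, $A(1)=0$ and $B(1)=1$. Its iterates satisfy
$$A(q)x_t=-\alpha\nabla f\big(B(q)x_{t-1}\big)+w_t,\qquad t\ge1. \tag{2}$$

The method stores its last $N$ iterates and evaluates one gradient per iteration. The coefficients may depend on $m$ and $L$. For $N=2$ this is the family of Mohammadi et al. (2022). Every stored vector has been perturbed, so the method has no exact buffer in which to record its errors. Since (2) is translation invariant, we take the minimizer to be $0$ and set $f(0)=0$.

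**Definition 2.4 (Rate).** A method has rate at most $\rho$ on a class $\mathcal C$ if its noiseless iterates satisfy $\limsup_t\|x_t\|^{1/t}\le\rho$ for every $f\in\mathcal C$ and every initialization. It is *linearly convergent* if this holds for some $\rho<1$.

**Definition 2.5 (Noise amplification).** With $x_t=0$ for $t\le0$, let
$$J_{\mathcal C}=\sup\ \limsup_{T\to\infty}\frac1{Td\sigma^2}\sum_{t=1}^T\mathbb E\|x_t\|^2,$$
where the supremum is over $f\in\mathcal C$ and over noise satisfying Assumption 2.2.

Let $\oint$ denote the average over $|q|=1$, and put $\|p\|_2^2=\oint|p|^2$. On a quadratic, the coordinate with Hessian eigenvalue $\lambda$ obeys $\chi_\lambda(q)x_t=w_t$, where
$$\chi_\lambda=A+\alpha\lambda qB.$$
Hence the rate on $\mathcal Q$ is at most $\rho$ if and only if no $\chi_\lambda$, $\lambda\in[m,L]$, vanishes in $|q|<1/\rho$. For a linearly convergent method, Parseval's identity gives
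$$J_{\mathcal F}\ge J_{\mathcal Q}=\max_{\lambda\in[m,L]}\|1/\chi_\lambda\|_2^2\ge1. \tag{3}$$
Such a method also satisfies
$$\chi_m(0)=\chi_L(0)=1,\qquad \chi_L(1)=\kappa\chi_m(1)\ne0. \tag{4}$$
Conversely, any two real polynomials of degree at most $N$ satisfying (4) define an $N$-step method through
$$A=\frac{L\chi_m-m\chi_L}{L-m},\qquad \alpha=\frac{\chi_m(1)}m,\qquad \alpha qB=\frac{\chi_L-\chi_m}{L-m}. \tag{5}$$

## 3 Noise-Optimal Multi-Step Momentum

We first minimize the amplification without prescribing a rate.

### 3.1 Lattice Momentum

Given real numbers $k_1,\dots,k_N$, the Levinson–Szegő recursion is
$$p_0=1,\qquad p_j(q)=p_{j-1}(q)+k_jq^jp_{j-1}(1/q). \tag{6}$$
It gives $p_N(1)=\prod_j(1+k_j)$. Our method divides the ratio $\kappa$ required by (4) equally among the $N$ stages.

**Algorithm 1 (Lattice Momentum).**

1. Set $a=\tanh(\ln\kappa/(2N))$.
2. Let $\chi_L$ be the output $p_N$ of (6) with all $k_j=a$.
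3. Let $\chi_m$ be the output with all $k_j=-a$.
4. Run (2) with the coefficients (5).

Condition (4) holds because $((1+a)/(1-a))^N=\kappa$. For $N=1$, the method is gradient descent with step size $2/(L+m)$.

### 3.2 Optimality of Lattice Momentum for Smooth Strongly Convex Problems

**Theorem 3.1.** *Let $N\ge1$. Every $N$-step method that is linearly convergent on $\mathcal Q$ has $J_{\mathcal Q}\ge F_N(\kappa)$. Algorithm 1 is linearly convergent on $\mathcal F$ and has*
$$J_{\mathcal Q}=J_{\mathcal F}=F_N(\kappa).$$

The proof is in Appendix D.

**Remark 3.2.** For fixed $N$ and $\kappa\to\infty$, we have $F_N(\kappa)\sim\kappa/4^N$. In this regime each additional stored iterate divides the optimal variance by four.

## 4 Incorporating Acceleration

We now prescribe the rate. The construction combines a two-step method with a filter.

**Algorithm 2 (Filtered Momentum).**

1. Take a two-step method $(A,B,\alpha)$ with the desired rate (Lemma E.4 or E.5).
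2. Take the filter $C$ from the proof of Lemma E.3. It has $C(0)=1$ and degree at most $N-2$.
3. Run the $N$-step method $\big(CA,\ CB/C(1),\ \alpha C(1)\big)$.

The combination $u_t=C(q)x_t/C(1)$ of the stored iterates follows the two-step method exactly, with the noise divided by $C(1)$. This identity holds for every objective.

### 4.1 The Trade-off under Iterate Noise

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $N\ge2$ and $\rho_*\le\rho<1$, and put*
$$K=\max\{\kappa,\ \kappa^2(1-\rho)\},\qquad \varepsilon=\min\{1,\ 2-\sqrt\kappa(1-\rho)\}>0.$$

*(a) Every $N$-step method with rate at most $\rho$ on $\mathcal Q$ satisfies*
$$J_{\mathcal Q}\ge\max\Big\{\frac{F_N(K)}5,\ \frac1{2\varepsilon}\Big\}.$$

*(b) Some $N$-step method has rate at most $\rho$ on $\mathcal Q$ and $J_{\mathcal Q}\le c_0\varepsilon^{-3}F_N(K)$.*

*(c) If $1-\rho\le1/(12\sqrt\kappa)$, some $N$-step method has rate at most $\rho$ on $\mathcal F$ and $J_{\mathcal F}\le c_0F_N(K)$.*

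The proof is in Appendix E. No rate below $\rho_*$ is attainable.

**Corollary 4.2.** *Let $J^*$ be the infimum of the amplification over $N$-step methods, $N\ge2$, with rate at most $1-1/(12\sqrt\kappa)$, on either $\mathcal Q$ or $\mathcal F$. As $\kappa\to\infty$:*

1. *If $N\ln N\le\ln\kappa$, then $J^*=\Theta(4^{-N}\kappa^{3/2})$.*
2. *If $N=\lceil c\ln\kappa\rceil$ for a fixed $c>0$, then $J^*=\Theta\big(\kappa^{2c\ln\cosh(3/(4c))}\big)$.*
3. *$J^*=O(1)$ if and only if $N=\Omega(\log^2\kappa)$.*

**Remark 4.3.** On quadratics, the bounds match whenever $\sqrt\kappa(1-\rho)$ stays bounded away from its limiting value $2$. Closer to that value, they differ by a factor $O(\varepsilon^{-3})$. Part (a) shows that some dependence on $\varepsilon$ is necessary. At $\rho=\rho_*$ it gives $J_{\mathcal Q}\ge(\sqrt\kappa+1)/4$ for every $N$.

### 4.2 The Trade-off under Gradient Noise

Suppose instead that the iterates are stored exactly and the gradient is perturbed by noise $\xi_t$ satisfying Assumption 2.2. Then $w_t=-\alpha\xi_t$, so the amplification on quadratics is $\alpha^2J_{\mathcal Q}$. Define
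$$V_N(\rho)=\Big\|\Big(\frac{1-\rho}{1-\rho q}\Big)^N\Big\|_2^2=(1-\rho)^{2N}\sum_{t\ge0}\binom{t+N-1}{N-1}^2\rho^{2t}.$$
This is the variance of unit white noise after $N$ successive exponential averages.

**Theorem 4.4.** *Let $N\ge2$ and $\rho_*\le\rho<1$. Among $N$-step methods with rate at most $\rho$ on $\mathcal Q$, the minimum of $\alpha^2J_{\mathcal Q}$ is exactly $V_N(\rho)/m^2$.*

For $N=2$, our minimizer is the Robust Heavy Ball method of Van Scoy and Lessard (2021). For larger $N$, it is that method followed by $N-2$ exponential averages. These averages do not change the query points $y_t=B(q)x_t$. The next result shows that no other design can reduce the variance of the query points by much.

**Theorem 4.5.** *Let $\kappa\ge2$. Consider a method with any number of steps and rate at most $\rho<1$ on $\mathcal Q$. Under gradient noise on $f(x)=m\|x\|^2/2$,*
$$\lim_{t\to\infty}\frac{\mathbb E\|y_t\|^2}{d\sigma^2}\ge\frac{27}{128}\Big(\frac{\kappa-16/9}{\kappa-1}\Big)^2\frac{1-\rho}{m^2}.$$

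For comparison, Robust Heavy Ball has $y_t=x_t$, and $V_2(\rho)=(1-\rho)(1+\rho^2)/(1+\rho)^3\sim(1-\rho)/4$ as $\rho\to1$. Both theorems are proved in Appendix F.

## 5 Numerical Illustration

Table 2 evaluates the exact optimum of Theorem 3.1. The entries are rounded values of (1); no simulation is involved.

**Table 2.** The minimum amplification $F_N(\kappa)$.

| $\kappa$ | $N=1$ | $N=2$ | $N=5$ | $N=10$ | $N=20$ | $N=50$ |
|---|---|---|---|---|---|---|
| $10^4$ | $2.5\cdot10^3$ | $650$ | $43$ | $7.8$ | $2.9$ | $1.5$ |
| $10^6$ | $2.5\cdot10^5$ | $6.3\cdot10^4$ | $1.8\cdot10^3$ | $84$ | $10$ | $2.6$ |

## 6 Conclusion

The conflict between acceleration and robustness to iterate noise comes from short memory. We determined how it weakens with the number of steps and showed that it disappears at $N=\Theta(\log^2\kappa)$. For gradient noise, a trade-off at the query points persists for every $N$.

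Our methods can have large coefficients, and model (2) assumes that each update is computed exactly before it is perturbed. The constant $c_0$ is large and has not been optimized. The sharp dependence on $\varepsilon$ near the rate $\rho_*$ remains open, as does the case of time-varying coefficients.

## Appendix A. Related Work

**Robustness of acceleration.** Devolder et al. (2014) showed that fast methods accumulate deterministic oracle errors. Aybat et al. (2020) and Van Scoy and Lessard (2021) designed two-step methods that trade speed against sensitivity to random gradient noise. The closest works to ours are Mohammadi et al. (2021, 2022) and Samuelson et al. (2023a,b), whose model and question we adopt.

**Methods with several steps.** Arjevani et al. (2016) studied stationary multi-step methods through their characteristic polynomials. Ugrinovskii et al. (2023) used the gain-margin theory of Tannenbaum (1980) to show that more steps cannot improve the rate $\rho_*$. Lemma E.1 starts from the conformal map used in that theory and derives a variance bound from it. Treating the gradient as a sector-bounded nonlinearity follows Lessard et al. (2016). The Lyapunov function in Lemma E.5 is of the standard type for Nesterov's method.

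**Filters and repeated averaging.** Moving rounding errors to harmless frequencies is the principle of sigma-delta quantization (Güntürk, 2003; Deift et al., 2011). The Chebyshev term in Lemma E.2 is the window of Dolph (1946). The polynomials in Algorithm 1 are reversed Geronimus polynomials of the first and second kind, and identity (8) is classical (Simon, 2005). Theorem 4.4 uses a cascade of equal exponential averages. Two such averages form the double momentum of Fatkhullin et al. (2023), and Li et al. (2026, Appendix B) compare the resulting variance $V_2$ with $V_1$.

## Appendix B. Intuition Behind the Filter

This paragraph is informal and is not used in the proofs. Almost all the variance of an accelerated method lies at low frequencies. Algorithm 2 divides the spectrum by $|C|^2$, so we want $|C|^2$ to be about $K$ times larger near $q=1$ than elsewhere. However, stability and $C(0)=1$ force $\oint\ln|C|=0$. A polynomial of degree $N$ with such a peak is large on an arc of length about $\ln K/N$. It must compensate by a factor $\exp(-\Theta(\ln^2K/N))$ on the rest of the circle. The resulting loss is bounded once $N$ is of order $\ln^2K$.

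## Appendix C. Useful Facts

Call a real polynomial *stable* if it equals $1$ at $q=0$ and has no zero in $|q|\le1$.

**Fact C.1** (Simon, 2005, Sections 1.5 and 1.7). Recursion (6) is a bijection from $(-1,1)^N$ onto the stable polynomials of degree at most $N$. Moreover, $\|1/p_N\|_2^2=\prod_j(1-k_j^2)^{-1}$.

**Fact C.2** (Fejér–Riesz theorem and Jensen's formula). A strictly positive cosine polynomial $P$ of degree at most $n$ satisfies $P(\theta)=\exp(\oint\ln P)\,|C(e^{i\theta})|^2$ for some stable $C$ of degree at most $n$.

**Fact C.3.** For real $N>0$ and $K\ge1$:

1. $F_N(K)$ is nondecreasing in $K$, and $F_N(K)/K$ is nonincreasing in $K$.
2. $F_N(K)$ is nonincreasing in $N$, while $4^NF_N(K)$ is nondecreasing in $N$ and at least $K$.
3. $0\le\ln F_N(K)\le\ln^2K/(4N)$, and $\ln F_N(K)=\Theta(\min\{\ln K,\ln^2K/N\})$.

These follow from the two forms in (1), the convexity of $\ln\cosh$, and the bounds $\ln\cosh r\le r^2/2$ and $\ln\cosh r=\Theta(\min\{r,r^2\})$.

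**Fact C.4.** Let $\mathsf T_n$ and $\mathsf U_n$ be the Chebyshev polynomials of the first and second kind. For real $x$, put $\ell(x)=\operatorname{arccosh}\max\{1,|x|\}$. Then
$$|\mathsf T_n(x)|\le e^{n\ell(x)},\qquad \ell(x)=\frac1\pi\int_0^\pi\ln|2x-2\cos\psi|\,d\psi.$$
For $x\in[-1,1]$ and $|z|<1$, we have $(1-2xz+z^2)^{-1}=\sum_n\mathsf U_n(x)z^n$ and $|\mathsf U_n(x)|\le\mathsf U_n(1)$. The $\mathsf U_n$ are orthonormal for the probability measure $\frac2\pi\sqrt{1-x^2}\,dx$.

## Appendix D. Missing Proofs for Lattice Momentum

### D.1 Supporting Lemma

**Lemma D.1 (Variance controls the modulus).** *Let $p$ be stable of degree at most $N$, and suppose $\|1/p\|_2^2\le\cosh^{2N}r$ with $r\ge0$. Then on $|q|=1$,*
$$(1-\tanh r)^N\le|p(q)|\le(1+\tanh r)^N. \tag{7}$$

*Proof.* Represent $p$ by Fact C.1. On the circle, $p_{j-1}(1/q)=\overline{p_{j-1}(q)}$. Therefore (6) gives
$$\prod_j(1-|k_j|)\le|p|\le\prod_j(1+|k_j|).$$
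Write $|k_j|=\tanh r_j$ and $c_j=\ln\cosh r_j$. The hypothesis says that $\sum_jc_j\le N\ln\cosh r$.

The function $\varphi(c)=\operatorname{arccosh}e^c$ has derivative $\coth\varphi(c)$, which exceeds $1$ and decreases. Hence $\varphi(c)-c$ and $\varphi(c)+c$ are both increasing and concave on $[0,\infty)$. Now
$$\ln(1+|k_j|)=\varphi(c_j)-c_j,\qquad -\ln(1-|k_j|)=\varphi(c_j)+c_j.$$
Summing over $j$ and applying Jensen's inequality proves both bounds. ∎

### D.2 Proof of Theorem 3.1

*Lower bound.* Write $J_{\mathcal Q}=\cosh^{2N}r$ with $r\ge0$. By (3), Lemma D.1 applies to both $\chi_m$ and $\chi_L$. Thus
$$\kappa=\frac{\chi_L(1)}{\chi_m(1)}\le\Big(\frac{1+\tanh r}{1-\tanh r}\Big)^N=e^{2Nr},$$
which gives $J_{\mathcal Q}\ge F_N(\kappa)$.

*An energy identity.* Put $F=F_N(\kappa)=(1-a^2)^{-N}$. Let $p_j$ and $\tilde p_j$ be the sequences (6) with coefficients $a$ and $-a$. On the circle, writing $p=p_{j-1}$ and $\tilde p=\tilde p_{j-1}$,
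$$p_j\overline{\tilde p_j}=p\overline{\tilde p}-a^2\,\overline p\,\tilde p+a\big(q^j\,\overline{p\tilde p}-q^{-j}p\tilde p\big).$$
The last term is purely imaginary. By induction,
$$\operatorname{Re}(\chi_L\overline{\chi_m})=1/F\qquad\text{on }|q|=1. \tag{8}$$

Let $S=(\chi_L+\chi_m)/2$ and $D=(\chi_L-\chi_m)/2$. The polynomial $\chi_m$ is stable by Fact C.1. By (8) and the minimum principle, $\operatorname{Re}(\chi_L/\chi_m)>0$ on the closed disk, so $S$ is stable too. Moreover, (8) reads
$$|D/S|^2+F^{-1}|1/S|^2=1\qquad\text{on }|q|=1.$$
Consequently the causal map $v\mapsto\big((D/S)v,\ F^{-1/2}S^{-1}v\big)$ is an isometry of square-summable sequences. Apply it to $v=S(q)x$, truncated after time $T$. Causality gives
$$\sum_{t\le T}\Big(\|D(q)x_t\|^2+\frac{\|x_t\|^2}F\Big)\le\sum_{t\le T}\|S(q)x_t\|^2. \tag{9}$$

*Amplification.* For $f\in\mathcal F$, the map $y\mapsto\nabla f(y)-\frac{L+m}2y$ is $\frac{L-m}2$-Lipschitz and vanishes at $0$. Since $S=A+\alpha\frac{L+m}2qB$ and $D=\alpha\frac{L-m}2qB$, recursion (2) becomes
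$$S(q)x_t=w_t+e_t,\qquad \|e_t\|\le\|D(q)x_t\|,$$
where $e_t$ depends only on earlier iterates. It follows that
$$\mathbb E\|S(q)x_t\|^2\le d\sigma^2+\mathbb E\|D(q)x_t\|^2.$$
All these moments are finite. Substituting into (9) gives $\sum_{t\le T}\mathbb E\|x_t\|^2\le FTd\sigma^2$, so $J_{\mathcal F}\le F$.

*Convergence.* By continuity, there are $R_0>1$ and $\gamma<1$ such that $S\ne0$ and $|D/S|\le\gamma$ on $|q|\le R_0$. Extend a noiseless trajectory by zero before its initial segment, and put $v=S(q)x$. For $t\ge1$ we have $\|v_t\|\le\|((D/S)v)_t\|$. Parseval's identity on $|q|=R_0$ and causality give
$$\sum_{t\le T}R_0^{2t}\|v_t\|^2\le\sum_{t\le0}R_0^{2t}\|v_t\|^2+\gamma^2\sum_{t\le T}R_0^{2t}\|v_t\|^2.$$
The left side is therefore bounded uniformly in $T$. The same holds for $x=S^{-1}v$, so the rate on $\mathcal F$ is at most $1/R_0$. The lower bound now applies to Algorithm 1 and gives equality. ∎

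## Appendix E. Missing Proofs for Filtered Momentum

Throughout this appendix, $K$ and $\varepsilon$ are as in Theorem 4.1. For $q=e^{i\theta}$ we write $\delta=|1-q|$.

### E.1 Supporting Lemmas

**Lemma E.1 (Consequences of a rate).** *Suppose a method has rate at most $\rho\in(0,1)$ on $\mathcal Q$, and let $R=\chi_L/\chi_m$. Then $R=h^2$ on $|q|<1/\rho$, where $h$ is analytic, $\operatorname{Re}h>0$, $h(0)=1$ and $h(1)=\sqrt\kappa$. Moreover, $\rho\ge\rho_*$ and*
$$R(\rho^{1/3})\ge\frac{9\kappa}{16},\qquad \|R\|_2^2\ge\frac{27}{128}\kappa^2(1-\rho).$$

*Proof.* If $R(q)=-c$ with $c\ge0$, then $q$ is a zero of $(\chi_L+c\chi_m)/(1+c)$, which is one of the $\chi_\lambda$. Thus $R$ omits $(-\infty,0]$ on $|q|<1/\rho$. Let $h$ be its principal square root. It is real on the real axis, and (4) gives its values at $0$ and $1$.

Apply Harnack's inequality to the positive harmonic function $\operatorname{Re}h(z/\rho)$ on the unit disk. It shows that $h(z/\rho)\frac{1-z}{1+z}$ is nonincreasing for $z\in[0,1)$. Comparing $z=0$ with $z=\rho$ gives $\rho\ge\rho_*$.

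Write $s=\rho^{1/3}=e^{-2x}$. Comparing $z=\rho s$ with $z=\rho$ and using the concavity of $\tanh$ gives
$$h(s)\ge\sqrt\kappa\,\frac{\tanh3x}{\tanh4x}\ge\frac34\sqrt\kappa.$$

Finally, let $\phi$ be analytic near the closed unit disk. Cauchy–Schwarz on its Taylor coefficients gives
$$\|\phi\|_2^2\ge(1-s^2)|\phi(s)|^2\ge\tfrac23(1-\rho)|\phi(s)|^2. \tag{10}$$
Taking $\phi=R$ completes the proof. ∎

**Lemma E.2 (Filter design).** *For every integer $n\ge1$ there is a stable polynomial $C_0$ of degree at most $n$ such that, on $|q|=1$,*
$$|C_0(q)|^{-2}\le7\cdot10^4\,F_n(K)\,(\delta^4+1/K).$$

*Proof.* Let $k=\lfloor n/2\rfloor+1$, $s=1-1/k$ and $E(q)=\sum_{j=0}^{k-1}(sq)^j$. We have $s^k\le1/e$ and $\delta/2\le|1-sq|\le\delta+2/n$. Summing the geometric series shows that
$$|E|\le3/\delta\quad\text{for }\delta>0,\qquad |E|\ge1/(5\delta)\quad\text{for }\delta\ge1/n. \tag{11}$$
Put $r=\ln K/(2n)$ and $c=(1-1/(4n^2))^{-1/2}\cosh r$. Define
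$$P(\theta)=5^4|E(e^{i\theta})|^4+4\,\mathsf T_n\big(c\cos(\theta/2)\big)^2.$$
This is a strictly positive cosine polynomial of degree at most $n$.

If $\delta\ge1/n$, then $P\delta^4\ge1$ by (11). If $\delta<1/n$, then $c|\cos(\theta/2)|=c\sqrt{1-\delta^2/4}\ge\cosh r$, so $P\ge4\cosh^2(nr)\ge K$. In both cases,
$$P\,(\delta^4+1/K)\ge1. \tag{12}$$

Next we bound $\oint\ln P$. By (11), Fact C.4 and $\delta\le2$,
$$P\le(15^4+64)\,\delta^{-4}\exp\big(2n\,\ell(c\cos(\theta/2))\big).$$
We have $\oint\ln\delta=0$. The integral formula for $\ell$ and Fubini's theorem give
$$\frac1\pi\int_0^\pi\ell(c\cos\phi)\,d\phi=\ln c+\frac1\pi\int_0^\pi\ell\Big(\frac{\cos\psi}c\Big)d\psi=\ln c,$$
since $c\ge1$. Bernoulli's inequality gives $c^{2n}\le\frac43F_n(K)$. Hence $\exp(\oint\ln P)\le7\cdot10^4F_n(K)$. Factor $P$ by Fact C.2 and use (12). ∎

**Lemma E.3 (From two steps to $N$ steps).** *Let $N\ge2$ and $\rho_*\le\rho<1$. Suppose a two-step method has rate at most $\rho$ on a class $\mathcal C$. Suppose also that, for every $f\in\mathcal C$ and all admissible noise, its iterates $u_t$ started at zero satisfy $\sup_t\mathbb E\|u_t\|^2<\infty$ and*
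$$\limsup_{T\to\infty}\frac1{Td\sigma^2}\sum_{t=1}^T\mathbb E\Big[\|(1-q)^2u_t\|^2+\frac{\|u_t\|^2}K\Big]\le\nu. \tag{13}$$
*Then Algorithm 2, with a suitable filter, has rate at most $\rho$ on $\mathcal C$ and $J_{\mathcal C}\le c_1\nu F_N(K)$. The constant $c_1$ is absolute.*

*Proof.* We first find a real polynomial $C$ of degree at most $N-2$, with $C(0)=1$ and no zero in $|q|\le1/\rho$, such that
$$|C|^{-2}\le c_1F_N(K)(\delta^4+1/K)\qquad\text{on }|q|=1. \tag{14}$$

If $N=2$ or $\kappa\le4$, take $C=1$. This works because $K\le16F_N(K)$ in both cases.

Otherwise let $n=\min\{N-2,\lfloor\sqrt\kappa\rfloor\}$ and $C(q)=C_0(\rho q)$, with $C_0$ from Lemma E.2. For $|z|\le1$,
$$|1-\rho z|^2-\rho|1-z|^2=(1-\rho)(1-\rho|z|^2)\ge0.$$
Applying this to each linear factor of $C_0$ gives $|C|^2\ge\rho^n|C_0|^2$ on the circle. Since $\kappa>4$, we have $\rho^{-n}\le\rho_*^{-\sqrt\kappa}\le9$.

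It remains to compare $F_n$ with $F_N$. If $n=N-2$, then $F_n(K)\le16F_N(K)$ by Fact C.3. If $n=\lfloor\sqrt\kappa\rfloor$, then $n\ge\frac23\sqrt\kappa$ and $K\le\kappa^2$ give
$$\ln F_n(K)\le\frac{3\ln^2\kappa}{2\sqrt\kappa}\le\frac{24}{e^2}.$$
In either case $F_n(K)\le26F_N(K)$. This proves (14).

Now let $x_t$ be the iterates of Algorithm 2, and put $u_t=C(q)x_t/C(1)$. Dividing (2) by $C(1)$ gives
$$A(q)u_t=-\alpha\nabla f\big(B(q)u_{t-1}\big)+w_t/C(1).$$

Without noise, the generating function of $u$ is analytic in $|q|<1/\rho$. The generating function of $x$ is obtained from it by multiplying by $C(1)$, adding a polynomial that accounts for the initialization, and dividing by $C$. It is therefore analytic in the same disk. By the Cauchy–Hadamard formula, the rate is at most $\rho$.

With noise and zero initialization, let $\tilde u$ be $u$ truncated after time $T$. The sequence $C(1)C^{-1}\tilde u$ agrees with $x$ up to time $T$. By Parseval's identity and (14),
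$$\sum_{t\le T}\|x_t\|^2\le c_1F_N(K)\,C(1)^2\sum_{t\le T+2}\Big(\|(1-q)^2\tilde u_t\|^2+\frac{\|\tilde u_t\|^2}K\Big).$$
The terms with $t=T+1,T+2$ have expectation bounded uniformly in $T$. The noise driving $u$ has variance $\sigma^2/C(1)^2$. Taking expectations, dividing by $Td\sigma^2$ and applying (13) proves the claim. ∎

**Lemma E.4 (Two-step method for quadratics).** *For every $\rho\in[\rho_*,1)$, the hypotheses of Lemma E.3 can be met on $\mathcal Q$ with $\nu=12\varepsilon^{-3}$.*

*Proof.* Let $\rho_0=\min\{\rho,1-1/\kappa\}$, so that $K=\kappa^2(1-\rho_0)$. Put
$$b=1-\varepsilon,\qquad \beta=1-\frac{(1+b)^2}{\kappa(1-\rho_0)}.$$
If $\varepsilon=1$, then $b=0$ and $0\le\beta\le\rho_0$. If $\varepsilon<1$, then $\beta=\rho_0=\rho$, and $0<b\le\rho$ because $\rho\ge\rho_*$. The polynomials
$$\chi_m=(1-\rho_0q)(1-\beta q),\qquad \chi_L=(1+bq)^2$$
satisfy (4), so they define a two-step method.

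Write $\chi=\chi_\lambda=1-a_1q+a_2q^2$. Such a polynomial has no zero in $|q|<1/\rho$ exactly when $a_2\le\rho^2$ and $|a_1|\le\rho+a_2/\rho$. These conditions are convex and hold at $\lambda=m$ and $\lambda=L$. Hence the rate is at most $\rho$.

By the Yule–Walker equations, the stationary solution of $\chi(q)u_t=w_t$ has first two autocorrelations $\gamma_1=a_1/(1+a_2)$ and $\gamma_2=a_1\gamma_1-a_2$. They also give
$$\|1/\chi\|_2^2=\frac1{(1-\gamma_1^2)(1-a_2^2)}=\frac{1+a_2}{(1-a_2)\chi(1)\chi(-1)}.$$
Since $6-8\gamma_1+2\gamma_2=4(1-\gamma_1)^2+2(1-a_2)(1-\gamma_1^2)$, we obtain
$$\Big\|\frac{(1-q)^2}\chi\Big\|_2^2=\frac{4\chi(1)}{\chi(-1)(1-a_2^2)}+\frac2{1+a_2}.$$

The following inequalities are affine in $\lambda$ and hold at both endpoints:
$$0\le a_2\le\beta,\qquad \chi(1)\ge\frac1\kappa,\qquad \chi(-1)\ge\varepsilon^2,\qquad \chi(1)\le\frac2\varepsilon(1-a_2).$$
Also, $1-\beta\ge\kappa/K$. The two squared norms are therefore at most $2K\varepsilon^{-2}$ and $10\varepsilon^{-3}$. With zero initialization, the variances at finite times are bounded by these stationary values. Summing over the eigendirections proves (13). ∎

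**Lemma E.5 (Two-step method for smooth strongly convex functions).** *If $0<1-\rho\le1/(12\sqrt\kappa)$, the hypotheses of Lemma E.3 can be met on $\mathcal F$ with $\nu=79$.*

*Proof.* Let
$$\alpha=\frac1{2L},\qquad \tau=\min\Big\{1,\frac1{12\kappa(1-\rho)}\Big\},\qquad \mu=1-\tau.$$
Then $\kappa\tau^2\ge1$ and $\kappa/\tau\le12K$. We use Nesterov's iteration
$$v_t=u_t-u_{t-1},\qquad y_t=u_t+\mu v_t,\qquad u_{t+1}=y_t-\alpha g_t+w_{t+1},$$
where $g_t=\nabla f(y_t)$. With $z_t=\tau u_t+\mu v_t$, define
$$\Psi_t=2\alpha f(u_t)+\tfrac12\|v_t\|^2+\tfrac12\|z_t\|^2,\qquad \Gamma_t=\alpha\tau f(u_t)+\tfrac\tau2\|v_t\|^2+\tfrac{\alpha^2}2\|g_t\|^2.$$

Drop the index $t$, and let primes denote the next values without noise. Then $v'=\mu v-\alpha g$ and $z'=z-\alpha g$. Note that $z=\tau y+\mu(y-u)$. Smoothness and convexity give
$$f(u')\le f(y)-\tfrac{3\alpha}4\|g\|^2,\qquad \mu\langle g,v\rangle\ge f(y)-f(u),\qquad \langle g,z\rangle\ge f(y)-\mu f(u).$$
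Expanding the squares in $\Psi'$ and using these three inequalities,
$$\Psi'\le\Psi-\alpha\tau f(u)-\tfrac{1-\mu^2}2\|v\|^2-\tfrac{\alpha^2}2\|g\|^2\le\Psi-\Gamma.$$
The noise adds $w_{t+1}$ to each of $u'$, $v'$ and $z'$. By smoothness and Assumption 2.2,
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\mathbb E\Gamma_t+\tfrac32d\sigma^2. \tag{15}$$

Strong convexity gives $\|u\|^2\le4\kappa\alpha f(u)$. Using $\kappa\tau^2\ge1$,
$$\Psi\le(2+4\kappa\tau^2)\alpha f(u)+\tfrac32\|v\|^2\le6\kappa\tau\,\Gamma.$$
The rate is thus at most $\sqrt{1-1/(6\kappa\tau)}\le1-1/(12\kappa\tau)\le\rho$. The same contraction in (15) shows that $\mathbb E\Psi_t$, and hence $\mathbb E\|u_t\|^2$, is bounded.

Summing (15) from the zero initialization shows that every time average of $\mathbb E\Gamma_t$ is at most $\frac32d\sigma^2$. Finally, $(1-q)^2u_{t+1}=-\tau v_t-\alpha g_t+w_{t+1}$, so
$$\mathbb E\|(1-q)^2u_{t+1}\|^2\le4\,\mathbb E\Gamma_t+d\sigma^2,\qquad \frac{\|u_t\|^2}K\le\frac{4\kappa}{\tau K}\Gamma_t\le48\,\Gamma_t.$$
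This proves (13) with $\nu=52\cdot\frac32+1=79$. ∎

### E.2 Proof of Theorem 4.1

Parts (b) and (c) follow from Lemma E.3 together with Lemmas E.4 and E.5, respectively. We prove the two bounds in part (a).

*The first bound.* Write $J_{\mathcal Q}=\cosh^{2N}r=F_N(e^{2Nr})$ with $r\ge0$. Lemmas E.1 and D.1 give
$$\frac{\kappa^2(1-\rho)}5\le\|R\|_2^2\le\max_{|q|=1}|\chi_L|^2\cdot\|1/\chi_m\|_2^2\le(1+\tanh r)^{2N}\cosh^{2N}r=e^{2Nr}.$$
Appendix D.2 showed that $e^{2Nr}\ge\kappa$. Hence $e^{2Nr}\ge\max\{1,K/5\}$, and Fact C.3(1) yields $J_{\mathcal Q}\ge F_N(K)/5$.

*The second bound.* By (3), we may assume $\varepsilon<1$. With $h$ from Lemma E.1, set
$$\omega=\frac{h-1}{h+1},\qquad H=\frac{\chi_m}{(1-\omega)^2}.$$
On $|q|<1/\rho$ we have $|\omega|<1$ and $H\ne0$. Also $\omega(0)=0$, $\omega(1)=\rho_*$ and $H(0)=1$. Since $\chi_L=H(1+\omega)^2$,
$$\chi_\lambda=H\,(1-2x\omega+\omega^2),\qquad x=\frac{L+m-2\lambda}{L-m}\in[-1,1].$$
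Average $\|1/\chi_\lambda\|_2^2$ over $x$ with the measure of Fact C.4. Orthonormality gives
$$J_{\mathcal Q}\ge\oint\frac1{|H|^2(1-|\omega|^2)}.$$
By the mean value property and Cauchy–Schwarz,
$$1\le\Big(\oint\frac1{|H|}\Big)^2\le J_{\mathcal Q}\oint(1-|\omega|^2)\le J_{\mathcal Q}\big(1-|\omega'(0)|^2\big).$$

By Schwarz's lemma, $\Omega(z)=\omega(z/\rho)/z$ is bounded by $1$ on the unit disk, and $\Omega(\rho)=\rho_*/\rho$. The Schwarz–Pick inequality gives $|\Omega(0)|\ge(\rho_*/\rho-\rho)/(1-\rho_*)$. Therefore
$$|\omega'(0)|=\rho|\Omega(0)|\ge\frac{1-\rho^2}{1-\rho_*}-1\ge\sqrt\kappa(1-\rho)-1=1-\varepsilon.$$
The last inequality uses $(1+\rho)/(1-\rho_*)\ge(1+\rho_*)/(1-\rho_*)=\sqrt\kappa$. It follows that $1\le2\varepsilon J_{\mathcal Q}$. ∎

### E.3 Proof of Corollary 4.2

For $\kappa\ge144$ we have $K=\kappa^{3/2}/12$ and $\varepsilon=1$. Theorem 4.1 and Fact C.3(1) give $J^*=\Theta(F_N(\kappa^{3/2}))$.

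If $N\ln N\le\ln\kappa$, the last factor in (1) lies in $[1,e^2]$, which proves item 1. By Fact C.3(2), rounding $N$ changes $F_N$ by a factor of at most four, which proves item 2. Item 3 follows from Fact C.3(3). ∎

## Appendix F. Missing Proofs for Gradient Noise

### F.1 Proof of Theorem 4.4

*Lower bound.* Factor $\chi_m=\prod_{j=1}^N(1-z_jq)$ with $|z_j|\le\rho$, allowing $z_j=0$. The coefficients of $\chi_m$ are real, so on the circle, with $\delta=|1-q|$,
$$\frac{|\chi_m(q)|^2}{\chi_m(1)^2}=\frac{\chi_m(q)\chi_m(1/q)}{\chi_m(1)^2}=\prod_{j=1}^N\Big(1+\frac{\delta^2z_j}{(1-z_j)^2}\Big).$$
Each factor has modulus at most
$$1+\frac{\delta^2\rho}{(1-\rho)^2}=\frac{|1-\rho q|^2}{(1-\rho)^2}.$$
Since $\alpha=\chi_m(1)/m$, taking reciprocals and integrating gives
$$\alpha^2J_{\mathcal Q}\ge\frac1{m^2}\Big\|\frac{\chi_m(1)}{\chi_m}\Big\|_2^2\ge\frac{V_N(\rho)}{m^2}.$$

*Upper bound.* Define $x_\lambda$ by $1-2\rho x_\lambda+\rho^2=(1-\rho)^2\lambda/m$, and let
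$$\chi_\lambda=(1-\rho q)^{N-2}(1-2\rho x_\lambda q+\rho^2q^2).$$
This family is affine in $\lambda$ and satisfies (4). It therefore defines an $N$-step method, with $\alpha=(1-\rho)^N/m$. We have $x_m=1$, and $\rho\ge\rho_*$ ensures that $x_\lambda\in[-1,1]$ for all $\lambda\in[m,L]$. Hence every zero of $\chi_\lambda$ has modulus $1/\rho$, and the rate is $\rho$.

By Fact C.4,
$$\frac1{\chi_\lambda}=(1-\rho q)^{-(N-2)}\sum_{n\ge0}\mathsf U_n(x_\lambda)\rho^nq^n.$$
The first factor has nonnegative Taylor coefficients, and $|\mathsf U_n(x_\lambda)|\le\mathsf U_n(1)$. Thus each coefficient of $1/\chi_\lambda$ is bounded in absolute value by the corresponding coefficient of $1/\chi_m=(1-\rho q)^{-N}$. Consequently $\alpha^2J_{\mathcal Q}=V_N(\rho)/m^2$. ∎

### F.2 Proof of Theorem 4.5

On the given objective, $y=-(\alpha B/\chi_m)\xi$. By (5), $\alpha qB/\chi_m=(R-1)/(L-m)$. The limit in the theorem therefore equals $\|R-1\|_2^2/(L-m)^2$. Apply (10) to $\phi=R-1$, and use $R(\rho^{1/3})\ge9\kappa/16>1$ from Lemma E.1. This gives
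$$\frac{\|R-1\|_2^2}{(L-m)^2}\ge\frac23(1-\rho)\frac{(9\kappa/16-1)^2}{m^2(\kappa-1)^2},$$
which is the stated bound. ∎
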